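# Learning Prediction Intervals in High Dimensions: Exact Margins and Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval can be learned by minimizing empirical width subject to empirical coverage at least $1-\alpha+t$. For a class of dimension $d$, existing guarantees take the margin $t$ to be of order $\sqrt{d/n}$ or larger. We determine the margin that is actually needed. Our setting is linear classes and their unions, under smoothness and separation conditions, with $d\to\infty$ and $d/n\to0$. The learned interval overfits its coverage by a deterministic amount $t^*\asymp(d/n)^{2/3}$. Exactly one quarter of this amount is a real loss that no margin can repair. We compute $t^*$ in closed form for independent features, where the constant is the ground-state energy of a spherical spin glass, and for best-subset selection. As a by-product we obtain the exact first-order error of least median of squares regression in growing dimension. Finally, we estimate $t^*$ from the data without density estimation.

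## 1 Introduction

A prediction interval (PI) for an outcome $Y$ given features $X$ should be short and should contain $Y$ with a prescribed probability $1-\alpha$. The direct way to learn one is to pick, from a model class, the narrowest interval that covers a fraction $1-\alpha+t$ of the training data. The margin $t$ offsets overfitting. If it is too small the target is missed, and any surplus is paid for in width.

Chen, Huang, Lam, Qian and Zhang (2021) put the choice of $t$ at the center of their analysis. For VC-subgraph classes of dimension $d$, they showed that a margin of order $\sqrt{(d/n)\log(n/d)}$ secures coverage, at a cost in width of the same order. Fixed-dimensional asymptotics suggest instead a binomial margin of order $n^{-1/2}$, free of $d$. These answers are far apart when $d$ is large, and neither says how much the learned interval really overfits. We answer this question in two parts.

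**Exact Feasibility-Optimality Tradeoff.** We identify a deterministic number $t^*\asymp(d/n)^{2/3}$ such that, up to binomial noise and $o_P(t^*)$,
$$
\text{coverage}=1-\alpha+t-t^*,\qquad \text{excess width}=\frac{t-\frac34t^*}{c}.
$$
Here $c$ is the rate at which width buys coverage. For affine bands with $k$ independent features and Gaussian noise,
$$
t^*\sim3\left(\frac{\phi(z)}{\pi z}\right)^{1/3}\left(\frac kn\right)^{2/3},\qquad z=\Phi^{-1}(1-\alpha/2),\tag{1.1}
$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The uniform-convergence margin is therefore too large by a power of $n/d$. The binomial margin is asymptotically valid exactly when $d=o(n^{1/4})$.

**Calibration of the Margin.** We estimate $t^*$ by measuring overfitting on a subsample and extrapolating with the exponent $2/3$. The final interval is trained on all the data and attains its target with the prescribed asymptotic confidence. When $d\gg n^{1/4}$, its excess width is within a factor arbitrarily close to one of the best that any valid margin allows.

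## 2 Related Work

**Learning Under a Coverage Constraint.** Uniform convergence underlies the guarantees of Scott and Nowak (2006), Rosenfeld et al. (2018), Chen et al. (2021), Gao et al. (2025) and Le Bars and Humbert (2025). It also gives the training margin in recent work on contextual chance constraints (arXiv:2612.37981). These bounds need weaker assumptions than ours, and they provide sufficient margins only. Bai et al. (2021) found an exact coverage bias, of order $d/n$, for quantile regression. That problem is convex, whereas the program studied here is not.

**Cube-Root Asymptotics.** For affine bands the program is least quantile of squares regression (Rousseeuw, 1984). In fixed dimension its slope converges at rate $n^{-1/3}$ to a random limit (Kim and Pollard, 1990; Davies, 1990). Without features its width is asymptotically normal (Grübel, 1988). In growing dimension, localization gives upper bounds with exponent $2/3$ for related problems (Massart and Nédélec, 2006). Mukherjee et al. (2021) obtain rates for the maximum score estimator, and the same exponent appears in the learning curves of Kabashima and Shinomoto (1992). In one dimension, the ratio $3:1$ in our expansion is known to hold in expectation (Janson, 2013). We know of no earlier exact constant for such an estimator in growing dimension.

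**Spin Glasses and Gaussian Approximation.** Fyodorov and Sommers (2007) and Klimovsky (2012) treat high-dimensional isotropic Gaussian fields as spin glasses. We follow this view and use the ground-state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Comparing a sparse random optimization problem with a Gaussian one follows Dembo et al. (2017), and the replacement argument follows Chatterjee (2005a). Our Lemma B.3 is a variant of the approximation of Chernozhukov et al. (2014). It has no factor $\log n$, which lets us reach the whole range $d=o(n)$.

## 3 The Empirical Program and Its Oracle

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., and fix $\alpha\in(0,1)$. A pair of functions $(L,U)$ defines the interval $[L(x),U(x)]$, which is empty and has width zero where $L>U$. Write $\mathrm{CR}$ for its coverage probability and $W$ for its expected width. Hats denote the corresponding sample averages. Given a class $\mathcal I$ of pairs, the program is
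$$
\widehat{\mathrm{opt}}(t):\qquad \min_{(L,U)\in\mathcal I}\ \widehat W\quad\text{subject to}\quad\widehat{\mathrm{CR}}\ge1-\alpha+t.\tag{3.1}
$$
Chen et al. use all pairs $L\le U$ from a function class. For affine functions on $\mathbb R^k$, the condition $L\le U$ forces a common slope. Their program is then (3.1) for the class of *affine bands* $\{(a+\theta\cdot x,\ b+\theta\cdot x)\}$.

The distribution, the class and the number $d$ below may change with $n$, while the constant $K\ge1$ does not. A *solution* of (3.1) is a feasible pair whose objective is within a given tolerance $o((d/n)^{2/3})$ of the infimum.

**Assumption 1.** $\mathcal I$ is a union of at most $e^d$ linear spaces of pairs. Each has dimension at most $d$ and contains all constant pairs.

**Assumption 2.** The conditional density $p(y\mid x)$ and its first two derivatives in $y$ exist and are bounded by $K$.

**Assumption 3.** There are an *oracle* $(L^*,U^*)\in\mathcal I$ with coverage $1-\alpha$ and a number $c\in[1/K,K]$ with the following properties. Write each member of $\mathcal I$ as $(L,U)=(L^*,U^*)+v$, where $v=(\ell,u)$ and $\|v\|_2^2=\mathbb E[\ell^2+u^2]$. Let $R^*$ be the expected width of the oracle.

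1. $1/K\le U^*-L^*\le K$, and the conditional density is at least $1/K$ at both oracle endpoints.
2. Each space in Assumption 1 either contains the oracle or lies at distance at least $1/K$ from it.
3. The sub-Gaussian norms satisfy $\|\ell\|_{\psi_2}+\|u\|_{\psi_2}\le K\|v\|_2$.
4. For every member of $\mathcal I$,
$$
c\big(\mathbb E\min\{(U-L)_+,K\}-R^*\big)-\big(\mathrm{CR}(v)-(1-\alpha)\big)\ \ge\ K^{-1}\min\{1,\|v\|_2^2\}.\tag{3.2}
$$

We index intervals by $v$ from now on. Condition (3.2) says that the oracle is a well-separated maximizer of the Lagrangian $\mathrm{CR}-cW$. In particular, $R^*$ is the least expected width in the class at coverage $1-\alpha$. The assumptions allow heteroscedasticity and misspecification. In the well-specified case, separation can be checked pointwise.

**Proposition 3.1.** *Suppose parts 1 and 3 of Assumption 3 hold. Suppose also that $p(y\mid x)-c$ is positive inside the oracle interval, is negative outside it, and satisfies*
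$$
|p(y\mid x)-c|\ge K^{-1}\min\{1,\,|y-L^*(x)|,\,|y-U^*(x)|\}.
$$
*Then (3.2) holds after enlarging $K$.*

Our running example is the **linear model** $Y=\theta_0\cdot X+\varepsilon$. The vector $X\in\mathbb R^k$ is centered, has identity covariance, and has uniformly sub-Gaussian unit projections. The noise is independent of $X$ and has a fixed density $f$ with $f,f',f''$ bounded. For some interval $[y_L,y_U]$ of probability $1-\alpha$, we have $f>c$ inside it, $f<c$ outside it, and $f'(y_L)>0>f'(y_U)$. By Proposition 3.1, affine bands satisfy Assumptions 1–3 in this model with $d=k+2$.

## 4 Joint Coverage-Width Asymptotics

Let $p_L,p_L'$ be the conditional density and its $y$-derivative at $L^*(X)$, and define $p_U,p_U'$ likewise. Two functionals describe the problem near the oracle:
$$
Q(v)=\mathbb E[p_L'\,\ell^2-p_U'\,u^2],\qquad N(v)=\mathbb E[p_L|\ell|+p_U|u|].
$$
The first is the curvature of the Lagrangian. The second is, to first order, the probability mass swept by the endpoints.

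Since $N$ is a weighted $L_1$ norm, there is a centered Gaussian field $B$ with $B(0)=0$ and $\mathbb E(B(v)-B(v'))^2=N(v-v')$. Let $\mathcal V$ be the union of the spaces that contain the oracle, and set
$$
T_0=\{v\in\mathcal V:\ Q(v)\le1,\ \mathbb E[u-\ell]=0\},\qquad S=\mathbb E\sup_{v\in T_0}B(v),\qquad t^*=\left(\frac{S^4}{2n^2}\right)^{1/3}.\tag{4.1}
$$

**Assumption 4.** $S^2\ge d/K$.

This asks that $d$ not overstate the size of the class near the oracle. It holds automatically when $\mathcal I$ is a single space of dimension $d$ (Lemma B.1).

Let $\zeta_n=\widehat{\mathrm{CR}}(0)-(1-\alpha)$ be the sampling error of the oracle's coverage. It is a centered binomial proportion with variance $\sigma_\alpha^2/n$, where $\sigma_\alpha^2=\alpha(1-\alpha)$.

**Theorem 4.1 (Exact tradeoff).** *Let Assumptions 1–4 hold, with $d\to\infty$ and $d/n\to0$. Then $t^*\asymp(d/n)^{2/3}$. Uniformly over $|t|\le(d/n)^{5/12}$ and over solutions $\hat v$ of $\widehat{\mathrm{opt}}(t)$,*
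$$
\mathrm{CR}(\hat v)=1-\alpha+t-\zeta_n-t^*+o_P(t^*),\tag{4.2}
$$
$$
W(\hat v)=R^*+\frac{t-\zeta_n-\frac34t^*}{c}+o_P(t^*),\tag{4.3}
$$
$$
Q(\hat v)=\tfrac12t^*+o_P(t^*).\tag{4.4}
$$

The mechanism is as follows. At distance $r=\sqrt{Q(v)}$ from the oracle, the optimizer can collect $S\sqrt{r/n}$ of spurious coverage and loses $r^2/2$ of real Lagrangian value. At the best radius these amounts are $t^*$ and $t^*/4$.

The permitted range of $t$ includes the margin of Chen et al. For that margin, (4.3) shows that almost all of the excess width is caused by the margin itself.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, fix $\eta\in(0,1)$.*

1. *If $d/n^{1/4}\to\infty$, the probability of attaining coverage $1-\alpha$ tends to $1$ for $t=(1+\eta)t^*$ and to $0$ for $t=(1-\eta)t^*$.*
2. *If $\sqrt n\,t^*\to\tau\in[0,\infty]$, the margin $t=z\sigma_\alpha/\sqrt n$ attains the target with probability tending to $\Phi(z-\tau/\sigma_\alpha)$.*
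3. *With probability tending to one, every solution that attains the target, for any real $t$, has $W\ge R^*+(1-\eta)t^*/(4c)$.*

The cost in part 3 belongs to the program rather than to the statistical problem. In the Gaussian linear model, least squares followed by holdout calibration has excess width $O_P(k/n+n^{-1/2})$. Direct width minimization is therefore inferior in rate once $k\gg n^{1/4}$.

We now evaluate $t^*$. Put $\kappa_L=\mathbb Ep_L'$, $\kappa_U=-\mathbb Ep_U'$ and $\kappa=\kappa_L+\kappa_U$. In the linear model, $\kappa=f'(y_L)-f'(y_U)$.

**Independent Features.** Let $Z=Z(X)\in\mathbb R^k$ have independent coordinates with mean zero and variance one. Let $\mathcal U$ be any linear space of pairs that contains the constants and has dimension $o(k)$. We impose no model for $Y$ beyond Assumptions 2 and 3.

**Theorem 4.3 (Universal constants).** *Let Assumptions 1–3 hold, with $k\to\infty$ and $k/n\to0$.*

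*(a) If $\mathcal I=\mathcal U+\{(\theta\cdot Z,\theta\cdot Z):\theta\in\mathbb R^k\}$, then*
$$
t^*\sim3\left(\frac{2c^2}{\pi\kappa}\right)^{1/3}\left(\frac kn\right)^{2/3}.\tag{4.5}
$$

*(b) If $\mathcal I=\mathcal U+\{(\theta\cdot Z,\theta'\cdot Z):\theta,\theta'\in\mathbb R^k\}$, then*
$$
t^*\sim3\left(\frac{c^2}{2\pi}\right)^{1/3}\left(\kappa_L^{-1/3}+\kappa_U^{-1/3}\right)\left(\frac kn\right)^{2/3}.
$$

The distribution enters only through $c,\kappa_L,\kappa_U$. Standard Gaussian noise has $c=\phi(z)$ and $\kappa=2z\phi(z)$ with $z=\Phi^{-1}(1-\alpha/2)$, which gives (1.1).

**Dependent Features.** In the linear model, dependence among the features can raise the margin by less than 17 percent.

**Theorem 4.4 (General designs).** *Consider affine bands in the linear model, with $k\to\infty$ and $k/n\to0$. Then $t^*$ is at most $(\pi/2)^{1/3}+o(1)$ times the right side of (4.5). For $t$ as in Theorem 4.1, the fitted slope satisfies*
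$$
|\hat\theta-\theta_0|^2=(1+o_P(1))\,\frac{t^*}{2\kappa}.
$$

For $\alpha=1/2$ and $t=0$, the slope $\hat\theta$ is the least median of squares estimator.

**Best-Subset Selection.** Here the number of features may exceed $n$.

**Theorem 4.5 (Sparse bands).** *In the linear model, let $X$ be Gaussian, and let $\theta_0$ have a fixed finite list of nonzero coefficients. Let $\mathcal I$ consist of the affine bands with at most $s$ nonzero slope coefficients. Suppose $s\to\infty$, $k/s\to\infty$ and $s\log(k/s)=o(n)$. Then Theorem 4.1 applies with $d\sim s\log(k/s)$, and*
$$
t^*\sim2\left(\frac{c^2}{\pi\kappa}\right)^{1/3}\left(\frac{s\log(k/s)}{n}\right)^{2/3}.
$$

**Larger Classes.** Theorem 4.1 also bounds the margin from below for classes that it does not cover. In the linear model the oracle is a level set of the density, so every interval satisfies $\mathrm{CR}-(1-\alpha)\le c(W-R^*)$. Take any class of constant-width bands that contains the affine ones, such as bands around ReLU networks. Its solution is no wider than the affine solution, up to the tolerance. By (4.3), its coverage is at most $1-\alpha+t-\zeta_n-\frac34t^*+o_P(t^*)$, where $t^*$ is the affine margin.

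## 5 Data-Driven Margin Calibration

Formula (4.1) involves the unknown quantity $S$. Since $S$ does not depend on the sample size, overfitting can be measured on a subsample, where it dominates the binomial noise, and then rescaled. Rescaling by a known rate is the principle behind subsampling (Politis and Romano, 1994).

> **Algorithm 1: Extrapolated Margin Calibration**
>
> **Input:** Data, class $\mathcal I$ with complexity $d$, level $1-\alpha$, confidence $1-\beta$, slack $\eta>0$.
>
> **Procedure:**
> 1. Set $m=\min\{\lfloor n/2\rfloor,\lceil d^2\rceil\}$ and solve $\widehat{\mathrm{opt}}(0)$ on the first $m$ observations.
> 2. Let $D$ be $1-\alpha$ minus the coverage of this solution on the other $n-m$ observations. Set $\hat t=(m/n)^{2/3}D$.
> 3. Solve $\widehat{\mathrm{opt}}(t)$ on all $n$ observations, with $t=(1+\eta)\hat t+\Phi^{-1}(1-\beta)\,\sigma_\alpha/\sqrt n$.
>
> **Output:** The solution $\hat v$ from Step 3.

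**Theorem 5.1.** *Under the conditions of Theorem 4.1, $\hat t/t^*\to1$ in probability. The output satisfies $\liminf\mathbb P(\mathrm{CR}(\hat v)\ge1-\alpha)\ge1-\beta$ and*
$$
W(\hat v)=R^*+\big(1+4\eta+o_P(1)\big)\frac{t^*}{4c}+O_P(n^{-1/2}).
$$

When $d\gg n^{1/4}$, this matches the lower bound in Corollary 4.2(3) up to the factor $1+4\eta$.

## 6 Numerical Values

The table evaluates our limits for affine bands with independent features and standard Gaussian noise. Each entry is the coefficient of $(k/n)^{2/3}$. The entries come from the formulas above and are not simulation results.

| Level $1-\alpha$ | 0.50 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| Margin $t^*$ | 1.59 | 0.81 | 0.64 | 0.36 |
| Relative excess width $t^*/(4cR^*)$ | 0.93 | 0.60 | 0.69 | 1.22 |
| Squared slope error | 1.86 | 1.20 | 1.39 | 2.44 |

## 7 Conclusion

For regular linear classes and their unions, we have determined to first order the coverage and width of the empirically shortest interval, throughout the range $1\ll d\ll n$. The required margin has order $(d/n)^{2/3}+n^{-1/2}$. Its constant is explicit in the main examples and can be estimated in general.

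The results are asymptotic, and they concern near-global solutions of a nonconvex program whose computation we do not address. We have not determined exact margins for adaptive trees, for networks with trained hidden layers, or for $d$ proportional to $n$.

## Appendix A: Empirical and Gaussian Process Background

Write $\delta=d/n$ and $\rho=\delta^{1/3}$. The letter $C$ denotes constants depending only on $K$ and $\alpha$. The empirical and population measures are $P_n$ and $P$.

**Empirical Processes.** Let $\mathcal F$ be a class of functions bounded by $1$, with $\sup_{\mathcal F}Pf^2\le\sigma^2\le1$.

**(E1)** Suppose its $L_2$ covering numbers are at most $(C/\epsilon)^{Cd}$ under every probability measure. Then (Chernozhukov et al., 2014, Corollary 5.1)
$$
\mathbb E\sup_{\mathcal F}|(P_n-P)f|\le C\big(\sigma\sqrt{\delta\log(2/\sigma)}+\delta\log(2/\sigma)\big).
$$

**(E2)** The variable $V=\sup_{\mathcal F}(P_n-P)f$ satisfies $\operatorname{Var}V\le C(\sigma^2+\mathbb EV)/n$ (Boucheron et al., 2013, Theorem 11.10).

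**Gaussian Fields.** Consider a centered Gaussian field that vanishes at $0$ and has increment variances at most $C\|v-v'\|_2$. Consider bounded index sets with covering numbers at most $(C/\eta)^{Cd}$ for $0<\eta\le1$. Write $w(T)$ for the expected supremum over $T$.

**(G1)** We have $w(T)\le C\sqrt d$. Replacing $T$ by a set within Hausdorff distance $\eta$ changes $w$ by at most $C\sqrt{d\eta\log(2/\eta)}$. Both bounds follow from Dudley's inequality.

**(G2)** Gaussian concentration gives $w(T_1\cup\dots\cup T_M)\le\max_jw(T_j)+C\sqrt{\log M}$.

**(G3)** If the increment variances of two such fields differ by at most $\eta$ on $T$, their expected suprema differ by at most $C\sqrt{d\eta\log(2/\eta)}$. This follows from (G1) and the bound $C\sqrt{\eta\log M}$ for sets of $M$ points (Chatterjee, 2005b).

Unless stated otherwise, $w$ refers to $B$. This field has stationary increments and satisfies $w(rT)=\sqrt r\,w(T)$.

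**Ground-State Formula** (Chen and Sen, 2017, Theorem 1; see also Jagannath and Tobasco, 2017). Let $\xi_J(q)=\sum_{j=2}^Ja_jq^j$ with $a_j>0$. Let $H$ be a centered Gaussian field on the unit sphere of $\mathbb R^k$ with covariance $\xi_J(\theta\cdot\theta')$. For $h\ge0$,
$$
\lim_{k\to\infty}\frac{\mathbb E\max_\theta\,[H(\theta)+h\sqrt k\,\theta_1]}{\sqrt k}=\inf_\chi\frac12\left\{h^2\chi(0)+\int_0^1\Big(\xi_J''\chi+\frac1\chi\Big)dq\right\}.\tag{A.1}
$$
The infimum is over continuous, positive, nonincreasing, concave functions $\chi$ on $[0,1]$.

## Appendix B: Technical Proofs

### B.1 Proof for the Result in Section 3

*Proof of Proposition 3.1.* Enlarge $K$ so that $cK\ge2$. Condition on $X=x$, and let $I$ and $I^*$ be the candidate and oracle intervals.

If $|I|>K$, the conditional version of the left side of (3.2) is at least $cK-1\ge1$. Otherwise it equals $\int_{I\triangle I^*}|p-c|\,dy$. If $I$ meets $I^*$, then $I\triangle I^*$ contains a segment of length $\max(|\ell|,|u|)$ that starts at an oracle endpoint. If not, it contains all of $I^*$. In every case the conditional value is at least $C^{-1}\min\{1,\ell^2+u^2\}$.

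By the Paley–Zygmund inequality, $\ell^2+u^2\ge\|v\|_2^2/2$ with probability at least $1/C$. Taking expectations gives (3.2). ∎

### B.2 Proofs for Results in Section 4

Let $g_v$ be the coverage indicator of $v$ minus that of the oracle. Define
$$
G_n(v)=(P_n-P)g_v,\qquad H_n(v)=(\widehat W-W)(v)-(\widehat W-W)(0),
$$
$$
\mathcal E(v)=c\,(W(v)-R^*)-(\mathrm{CR}(v)-(1-\alpha)).
$$
By (3.2), $\mathcal E(v)\ge K^{-1}\min\{1,\|v\|_2^2\}$. We will use two identities:
$$
\widehat{\mathrm{CR}}(v)=\mathrm{CR}(v)+\zeta_n+G_n(v)=1-\alpha+\zeta_n+G_n(v)+c(W(v)-R^*)-\mathcal E(v),\tag{B.1}
$$
$$
M_n(v):=(\widehat{\mathrm{CR}}-c\widehat W)(v)-(\widehat{\mathrm{CR}}-c\widehat W)(0)=G_n(v)-cH_n(v)-\mathcal E(v).\tag{B.2}
$$

**Lemma B.1 (Local expansions).** *The following hold for $v,v'\in\mathcal V$.*

1. *$W(v)-R^*=\mathbb E[u-\ell]+O(\|v\|_2^3)$ and $\mathcal E(v)=\frac12Q(v)+O(\|v\|_2^3)$.*
2. *$Q(v)\asymp\|v\|_2^2$ and $\mathbb Ep_L=\mathbb Ep_U=c$.*
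3. *$P(g_v-g_{v'})^2\le C\|v-v'\|_2$. If $\|v\|_2,\|v'\|_2\le r$, then $\operatorname{Var}(g_v-g_{v'})=N(v-v')+O(r^2)$.*
4. *$S\le C\sqrt d$. If $\mathcal I$ is a single space of dimension $d$, then also $S\ge\sqrt d/C$.*

*Proof.* The endpoints can cross only if $|\ell|+|u|>1/K$. Hence $\mathbb E(L-U)_+\le K^2\,\mathbb E(|\ell|+|u|)^3\le C\|v\|_2^3$, which gives the expansion of $W$.

Up to an error of the same order, $\mathrm{CR}(v)$ is the mean of the signed integral $\int_L^Up(y\mid X)\,dy$. Taylor's formula then gives $\mathcal E(v)=\Lambda(v)+\frac12Q(v)+O(\|v\|_2^3)$, where
$$
\Lambda(v)=\mathbb E[(c-p_U)u-(c-p_L)\ell].
$$
Apply the lower bound on $\mathcal E$ to $av$ and let $a\to0$ from both sides. This gives $\Lambda=0$ and $Q(v)\ge2\|v\|_2^2/K$. Constant pairs give $\mathbb Ep_L=\mathbb Ep_U=c$. Assumption 2 gives the upper bound on $Q$.

The symmetric difference of the intervals $v$ and $v'$ lies in two segments, of lengths $|\ell-\ell'|$ and $|u-u'|$. This gives the first bound in part 3. Put $\Sigma=|\ell|+|\ell'|+|u|+|u'|$. If $\Sigma<1/K$, the two segments are disjoint and make up the symmetric difference. Its conditional probability is then
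$$
p_L|\ell-\ell'|+p_U|u-u'|+O(\Sigma^2).
$$
If $\Sigma\ge1/K$, the same formula holds because all terms are $O(\Sigma^2)$. Since $(P(g_v-g_{v'}))^2=O(r^2)$, part 3 follows.

The upper bound on $S$ is (G1). Parts 1 and 3 of Assumption 3 give $N(v)\ge\|v\|_2/C$. For a single space, $T_0$ contains $2^{d-1}$ points that are $\frac12$-separated in the norm $\sqrt Q$. Sudakov's inequality gives the lower bound. ∎

**Lemma B.2 (Crude bounds).** *For $0<\eta\le1/2$ and $r>0$, with suprema over $\mathcal V$,*
$$
\mathbb E\sup_{\|v-v'\|_2\le\eta}|G_n(v)-G_n(v')|\le C\big(\sqrt{\eta\delta\log(1/\eta)}+\delta\log(1/\eta)\big),\tag{B.3}
$$
$$
\mathbb E\sup_{\|v\|_2\le r}|H_n(v)|\le Cr\sqrt\delta.\tag{B.4}
$$
*Moreover, uniformly over the whole class,*
$$
M_n(v)\le-K^{-1}\min\{1,\|v\|_2^2\}+O_P(\sqrt\delta).\tag{B.5}
$$

*Proof.* On each linear space, the coverage indicators and the capped widths $\min\{(U-L)_+,K\}$ form VC-subgraph classes of dimension $O(d)$. Taking the union multiplies their covering numbers by at most $e^d$. So (E1) applies to these classes and to their differences.

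This gives (B.3) by Lemma B.1(3). It also gives (B.5): bound $\widehat W$ below by the empirical capped width and use (3.2).

For (B.4), symmetrization and contraction reduce $H_n$ to the linear process $n^{-1}\sum_i\pm(u-\ell)(X_i)$ with random signs. Each of its values is sub-Gaussian with parameter $Cr/\sqrt n$. Its supremum is at most twice its maximum over a net of $(5e)^d$ points. ∎

The next lemma transfers the problem to the Gaussian field. In high dimension, a typical observation affects $g_v$ for some $v$ near the oracle. We therefore control the error through $\sup_v\mathbb E|g_v|^3$, which is small, rather than through $\mathbb E\sup_v|g_v|^3$.

**Lemma B.3 (Gaussian approximation).** *For nonempty $T\subset\{v\in\mathcal V:Q(v)\le4\}$ and $\sqrt\delta\le r\le1/2$,*
$$
\mathbb E\Big|\sup_{v\in rT}G_n(v)-\sqrt{r/n}\;w(T)\Big|\le C\sqrt{r\delta}\,\big(r^{1/6}\log(1/r)+d^{-1/2}\big).
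$$

*Proof.* Take an $r^2$-net $\mathcal N\subset rT$ with $\log|\mathcal N|\le Cd\log(1/r)$. By (B.3) and (G1), passing to $\mathcal N$ changes the expected suprema of $G_n$ and $B/\sqrt n$ by at most $Cr\sqrt\delta\log(1/r)$.

For $0<\lambda\le1$, put $F(y)=\lambda^{-1}\log\sum_{v\in\mathcal N}e^{\lambda y_v}$. This is within $\lambda^{-1}\log|\mathcal N|$ of $\max_vy_v$. The vector $nG_n$ is the sum of the $n$ vectors $(g_v(X_i,Y_i)-Pg_v)_{v\in\mathcal N}$. We replace them one at a time by independent copies of $B$.

At one step, let $y$ be the sum of the other $n-1$ vectors. Let $D$ be either version of the vector being replaced. Write $\langle\cdot\rangle$ for the average over $\mathcal N$ with weights proportional to $e^{\lambda y_v}$. These weights are independent of $D$, and
$$
F(y+D)-F(y)=\psi(\lambda)/\lambda,\qquad\psi(a)=\log\langle e^{aD}\rangle.
$$
We compare the two versions through the derivatives of $\psi$.

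- We have $\mathbb E\psi'(0)=0$ for both versions.
- The quantity $\psi''(0)$ is half the average of $(D_v-D_{v'})^2$ over two independent indices. By Lemma B.1(3), its two expectations differ by $O(r^2)$.
- The quantity $\psi'''(a)$ is a third central moment under the tilted weights. Jensen's inequality gives $1/\langle e^{aD}\rangle\le\langle e^{-aD}\rangle$, so for $0\le a\le1$,
$$
\mathbb E|\psi'''(a)|\le8\max_{v,v'}\mathbb E\big[|D_v|^3e^{a(D_v-D_{v'})}\big]\le Cr.
$$
The last bound holds because each $D_v$ has variance at most $Cr$ and is either bounded by $2$ or Gaussian.

By Taylor's formula, each replacement changes $\mathbb EF$ by at most $C(\lambda r^2+\lambda^2r)$. Summing and dividing by $n$ gives
$$
\Big|\mathbb E\max_{\mathcal N}G_n-n^{-1/2}\,\mathbb E\max_{\mathcal N}B\Big|\le C\big(\lambda r^2+\lambda^2r+\delta\log(1/r)/\lambda\big).
$$
Take $\lambda=r^{-1/6}\sqrt{\delta/r}\le r^{1/3}$. The right side is then at most $C\sqrt{r\delta}\,r^{1/6}\log(1/r)$.

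Finally, (E2) bounds the variance of $\sup_{rT}G_n$ by $Cr/n=Cr\delta/d$. ∎

*Proof of Theorem 4.1.* Put $r_*=(S^2/(4n))^{1/3}$. Since $S\asymp\sqrt d$, we have $r_*\asymp\rho$ and
$$
t^*=2r_*^2=S\sqrt{r_*/n}\asymp\rho^2.
$$
For each fixed $x>0$, Lemma B.3 gives
$$
\sup_{v\in xr_*T_0}G_n(v)=t^*\sqrt x+o_P(\rho^2).\tag{B.6}
$$
The left side is nondecreasing in $x$ and vanishes at $0$. A finite grid therefore makes (B.6) uniform over bounded $x\ge0$.

All error terms below are uniform in $|t|\le\rho^{5/4}$ and in the choice of solution. Note that $\zeta_n=O_P(\rho^{3/2})$. Let $\mathbf e=(-1,1)$ be the constant pair that widens an interval. By (B.3),
$$
\sup_{v\in\mathcal V,\ |\gamma|\le2\rho^{9/8}}|G_n(v+\gamma\mathbf e)-G_n(v)|=o_P(\rho^2).\tag{B.7}
$$

*Step 1: A good feasible point.* Choose $v^\circ\in r_*T_0$ with $G_n(v^\circ)=t^*+o_P(\rho^2)$. For $|\gamma|\le\rho^{9/8}$, Lemma B.1, (B.1), (B.2), (B.4) and (B.7) give
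$$
M_n(v^\circ+\gamma\mathbf e)\ge\tfrac34t^*-o_P(\rho^2),\qquad\widehat{\mathrm{CR}}(v^\circ+\gamma\mathbf e)=1-\alpha+2c\gamma+O_P(\rho^{3/2}).
$$
With probability tending to one, this empirical coverage crosses $1-\alpha+t$ within the stated range of $\gamma$. It is nondecreasing and right-continuous in $\gamma$. Its jumps are $o_P(\rho^2)$ by (B.7), since the population coverage is continuous.

The first feasible point $v_t=v^\circ+\gamma_t\mathbf e$ therefore exceeds the constraint by $o_P(\rho^2)$. Any solution $\hat v$ has $\widehat W(\hat v)\le\widehat W(v_t)+o(\rho^2)$. Hence
$$
M_n(\hat v)\ge\tfrac34t^*+\big[\widehat{\mathrm{CR}}(\hat v)-(1-\alpha+t)\big]-o_P(\rho^2),\tag{B.8}
$$
and the bracket is nonnegative.

*Step 2: Localization.* By (B.8), $M_n(\hat v)>0$ with probability tending to one. Then (B.5) gives $\|\hat v\|_2=o_P(1)$, so $\hat v\in\mathcal V$ with probability tending to one.

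Fix $A\ge1$. Consider the shells $r_j/2<\sqrt{Q(v)}\le r_j$, where $r_j=2^jA\rho\le1/2$ and $j\ge1$. On such a shell, $\mathcal E\ge r_j^2/C$. By Lemma B.3, (G1) and (B.4), the supremum of $G_n+c|H_n|$ over $\sqrt Q\le r_j$ has mean at most $C\sqrt{r_j\delta}$.

By Markov's inequality, $M_n>0$ somewhere on the shell with probability at most $C(2^jA)^{-3/2}$. Summing over $j$ and taking $A$ large gives $\|\hat v\|_2=O_P(\rho)$.

*Step 3: Identification.* Let $\hat\gamma=\frac12\mathbb E[\hat u-\hat\ell]$, where the expectation is over a new $X$. The width comparison with $v_t$, together with (B.4) and Lemma B.1, gives $\hat\gamma\le\gamma_t+o_P(\rho^2)$. Feasibility, (B.1) and (B.3) give $\hat\gamma\ge-O_P(\rho^{5/4})$. Thus $|\hat\gamma|\le2\rho^{9/8}$ with probability tending to one.

The pair $\tilde v=\hat v-\hat\gamma\mathbf e$ lies in $xr_*T_0$, where $x=\sqrt{Q(\tilde v)}/r_*=O_P(1)$. Moreover $Q(\hat v)=Q(\tilde v)+o_P(\rho^2)$. By (B.2), (B.6) and (B.7),
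$$
M_n(\hat v)\le t^*\big(\sqrt x-x^2/4\big)+o_P(\rho^2).
$$
The function in parentheses has its unique maximum, $3/4$, at $x=1$. Comparing with (B.8) shows that $x\to1$ in probability, that $M_n(\hat v)=\frac34t^*+o_P(\rho^2)$, and that the bracket in (B.8) is $o_P(\rho^2)$.

This proves (4.4) and gives
$$
\mathcal E(\hat v)=\tfrac14t^*+o_P(\rho^2),\qquad G_n(\hat v)=t^*+o_P(\rho^2).
$$
Substituting in (B.1) gives (4.2) and (4.3). ∎

*Proof of Corollary 4.2.* Parts 1 and 2 follow from (4.2), the central limit theorem for $\zeta_n$, and $\sqrt n\,t^*\asymp(d/n^{1/4})^{2/3}$.

For part 3, let $v$ solve $\widehat{\mathrm{opt}}(t)$ and satisfy $\mathrm{CR}(v)\ge1-\alpha$. We may assume $c(W(v)-R^*)\le t^*$. Then $\mathcal E(v)$ and $\mathrm{CR}(v)-(1-\alpha)$ both lie in $[0,t^*]$, so $\|v\|_2=O(\rho)$.

By (B.1) and (B.3), $t':=\widehat{\mathrm{CR}}(v)-(1-\alpha)=O_P(\rho^{3/2})$, uniformly over such $v$. Since $t'\ge t$, the pair $v$ also solves $\widehat{\mathrm{opt}}(t')$. Theorem 4.1 applies at $t'$ and gives
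$$
c(W(v)-R^*)\ge\mathcal E(v)=\tfrac14t^*+o_P(t^*).\qquad∎
$$

It remains to evaluate $S$. We need two more lemmas.

**Lemma B.4 (Few directions are negligible).** *Let $T,T'\subset\mathcal V$ be bounded. If $T\subset T'+\mathcal W$ for a linear space $\mathcal W$ of dimension $o(d)$, then $w(T)\le w(T')+o(\sqrt d)$.*

*Proof.* Only a bounded ball of $\mathcal W$ is involved. For fixed $\eta$, this ball has an $\eta$-net of $e^{o(d)}$ points. Every translate of $T'$ has expected supremum $w(T')$, by stationarity of increments. Apply (G2) to the union of the translates by net points, apply (G1), and let $\eta\to0$. ∎

Let $B_0$ be Lévy's Brownian field on $\mathbb R^k$, so that $B_0(0)=0$ and $\mathbb E(B_0(\theta)-B_0(\theta'))^2=|\theta-\theta'|$.

**Lemma B.5 (Maximum of Lévy's field).** *As $k\to\infty$,*
$$
k^{-1/2}\,\mathbb E\sup_{|\theta|\le1}B_0(\theta)\to(27/2)^{1/4}.
$$

*Proof.* By scaling, (G1), and (G2) over a finite grid of radii, it suffices to treat the unit sphere. There the covariance is $\xi(\theta\cdot\theta')$, where
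$$
\xi(q)=1-\sqrt{(1-q)/2}=\sum_{j\ge0}a_jq^j,\qquad a_j>0.
$$
So the field is a sum of independent components with covariances $a_j(\theta\cdot\theta')^j$.

The component $j=0$ is constant in $\theta$ and has mean zero. The component $j=1$ is $\sqrt{a_1}\,g\cdot\theta$ for a standard Gaussian vector $g$. By rotation invariance it may be replaced by $h\sqrt k\,\theta_1$, where $h^2=a_1=\xi'(0)$. This changes the expected maximum by $O(1)$.

The sum over $j>J$ has variance $\epsilon_J=\sum_{j>J}a_j\to0$ and increment variances at most $|\theta-\theta'|$. By Dudley's inequality, its expected supremum is at most
$$
C\sqrt k\int_0^{2\sqrt{\epsilon_J}}\sqrt{\log(3/a^2)}\,da
$$
for large $J$. The integral tends to zero. It therefore suffices to find the limit of (A.1) as $J\to\infty$.

We have $\xi'(q)=2^{-3/2}(1-q)^{-1/2}$ and $\xi''(q)=2^{-5/2}(1-q)^{-3/2}$. Put $\omega(q)=\xi''(\max\{q,2/3\})$. Since $\xi'(2/3)=\frac23\xi''(2/3)$,
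$$
\int_0^1(\omega-\xi'')\,dq=\xi'(0)=h^2.\tag{B.9}
$$

For the lower bound, every admissible $\chi$ is nonincreasing, so $h^2\chi(0)\ge\int(\omega-\xi'')\chi$. By the arithmetic-geometric mean inequality, (A.1) is at least $\int(\omega-\xi''+\xi_J'')^{1/2}$. This increases to $\int\sqrt\omega$.

For the upper bound, $\chi_0=\omega^{-1/2}$ is the minimum of a constant and a multiple of $(1-q)^{3/4}$. It is therefore concave and nonincreasing. Insert $\chi_0+\eta$ in (A.1), let $\eta\to0$, and use $\xi_J''\le\xi''$. Since $\chi_0=\chi_0(0)$ wherever $\omega\ne\xi''$, (B.9) shows that (A.1) is at most $\int\sqrt\omega$.

The two bounds agree, and
$$
\int_0^1\sqrt\omega\,dq=2^{-5/4}\Big(\tfrac23\,3^{3/4}+4\cdot3^{-1/4}\Big)=(27/2)^{1/4}.\qquad∎
$$

*Proof of Theorem 4.3.* (a) Write $\iota\theta=(\theta\cdot Z,\theta\cdot Z)$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^k$, and put $\nu=2c\sqrt{2/\pi}$.

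*Step 1: The curvature is nearly isotropic.* We have $Q(\iota\theta)=\theta^\top V\theta$, where
$$
V-\kappa I=\mathbb E[(p_L'-p_U')(ZZ^\top-I)].
$$
Independence and bounded fourth moments give $\operatorname{Var}(Z^\top AZ)\le C\|A\|_F^2$ for every matrix $A$, where $\|\cdot\|_F$ is the Frobenius norm. By duality, $\|V-\kappa I\|_F\le C$. Hence $Q(\iota\theta)=(\kappa+o(1))|\theta|^2$ on a subspace $E$ of codimension $o(k)$. Also $\kappa\asymp1$, by Lemma B.1(2) for a constant pair.

Apply Lemma B.4 twice. First use the $Q$-orthogonal projection of $T_0$ onto $\iota E$, and then the Euclidean projection of $\mathbb B$ onto $E$. Together with scaling, this gives
$$
S=\kappa^{-1/4}w(\iota\mathbb B)+o(\sqrt k).
$$

*Step 2: The noise is nearly isotropic.* Put $\bar p=p_L+p_U$, so that $N(\iota\theta)=\mathbb E[\bar p\,|\theta\cdot Z|]$ and $\mathbb E\bar p=2c$. Let
$$
\mathcal D=\{\theta:\ |\theta|\le2,\ \|\theta\|_\infty\le2k^{-1/4}\}.
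$$
The bivariate Lindeberg central limit theorem and uniform integrability give, uniformly on $\mathcal D$,
$$
\mathbb E|\theta\cdot Z|=\sqrt{2/\pi}\,|\theta|+o(1),\qquad\big|\operatorname{Cov}(|\theta\cdot Z|,|\theta'\cdot Z|)\big|\le|\theta\cdot\theta'|+o(1).
$$
The second bound uses the fact that taking absolute values of two jointly Gaussian variables cannot increase the magnitude of their covariance.

Fix a small $\eta>0$ and put $\eta'=\eta^2/(16K^2)$. Call $\theta\in\mathcal D$ *exceptional* if $|\operatorname{Cov}(\bar p,|\theta\cdot Z|)|>\eta$. Suppose $\theta^1,\dots,\theta^M$ are exceptional and satisfy $|\theta^i\cdot\theta^j|\le\eta'$ for $i\ne j$. Applying Cauchy–Schwarz to $\bar p$ and a signed sum of the $|\theta^j\cdot Z|$ gives
$$
M^2\eta^2\le4K^2\big(4M+M^2(\eta'+o(1))\big).
$$
Thus $M\le32K^2/\eta^2$ for large $k$. Fix a maximal such list. Then no $\theta\in\mathcal D$ with $\max_j|\theta\cdot\theta^j|\le\eta'$ is exceptional.

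Split each $\theta\in\mathbb B$ as $\theta^\sharp+\theta^\flat$, where $\theta^\sharp$ keeps the coordinates larger than $k^{-1/4}$ in magnitude. There are at most $\sqrt k$ such coordinates. We can therefore partition $\mathbb B$ into $e^{o(k)}$ cells such that, within a cell, $\theta^\sharp$ varies by at most $\eta$ and each $\theta^\flat\cdot\theta^j$ varies by at most $\eta'$.

For $\theta,\theta'$ in one cell, $\theta^\flat-\theta'^\flat$ lies in $\mathcal D$ and is not exceptional. So, for large $k$,
$$
\big|N(\iota\theta-\iota\theta')-\nu|\theta-\theta'|\big|\le C\eta.
$$
Apply (G3) on each cell to the fields $B(\iota\theta)$ and $\sqrt\nu B_0(\theta)$. Then apply (G2) to both fields and let $\eta\to0$. Lemma B.5 gives $w(\iota\mathbb B)\sim(27/2)^{1/4}\sqrt{\nu k}$. Consequently
$$
S^4\sim\frac{27\nu^2k^2}{2\kappa}=\frac{108\,c^2k^2}{\pi\kappa},
$$
and (4.1) gives (4.5).

(b) Both $Q$ and $N$ are sums of a lower-endpoint part and an upper-endpoint part. So $B$ is a sum of two independent fields. As in Step 1, we may replace $T_0$ by the set $\kappa_L|\theta|^2+\kappa_U|\theta'|^2\le1$.

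This set is a union of products of balls with radii $x\kappa_L^{-1/2}$ and $y\kappa_U^{-1/2}$, where $x^2+y^2=1$. Apply Step 2 to each factor, with $\nu=c\sqrt{2/\pi}$. The expected supremum over the product is $S_L\sqrt x+S_U\sqrt y+o(\sqrt k)$, where
$$
S_L^4=\frac{27c^2k^2}{\pi\kappa_L},\qquad S_U^4=\frac{27c^2k^2}{\pi\kappa_U}.
$$
Finitely many products with $x^2+y^2\le1+\eta$ cover the set. By (G2) and Hölder's inequality with its equality case, $S^{4/3}\sim S_L^{4/3}+S_U^{4/3}$. Substitute in (4.1). ∎

*Proof of Theorem 4.4.* Here $T_0$ consists of the pairs $(a+\theta\cdot X,a+\theta\cdot X)$ with $\kappa(a^2+|\theta|^2)\le1$. Lemma B.4 removes the coordinate $a$. For $a=0$, the norm $N$ equals $2c\,\mathbb E|\theta\cdot X|\le2c|\theta|$.

The Sudakov–Fernique inequality and Lemma B.5 now bound $S$ as in part (a) above, with $\nu$ replaced by $2c$. Since $t^*$ is proportional to $\nu^{2/3}$, the factor is $(\pi/2)^{1/3}$.

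For the slope, (4.4) gives $\kappa|\hat\theta-\theta_0|^2\le(1+o_P(1))r_*^2$. Fix $\eta\in(0,1)$, and let $T$ be the part of $2T_0$ where $\kappa|\theta|^2\le1-\eta$. Lemma B.4 and scaling give $w(T)\le(1-\eta)^{1/4}S+o(\sqrt d)$. By Lemma B.3,
$$
\sup_{r_*T}G_n\le\big((1-\eta)^{1/4}+o_P(1)\big)t^*.
$$
The pair $\tilde v$ from Step 3 of the proof of Theorem 4.1 has slope perturbation $\hat\theta-\theta_0$ and satisfies $G_n(\tilde v)=(1+o_P(1))t^*$. With probability tending to one, it therefore lies in $2r_*T_0$ but not in $r_*T$. Hence $\kappa|\hat\theta-\theta_0|^2>(1-\eta)r_*^2$. Since $r_*^2=t^*/2$, the claim follows. ∎

*Proof of Theorem 4.5.* Index the linear spaces by supports of size $s$, and take $d=\lceil s\log(ek/s)\rceil+2$. A space that omits a nonzero coefficient of $\theta_0$ is at distance bounded away from zero from the oracle. With Proposition 3.1, this verifies Assumptions 1–3.

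Let $s'$ be $s$ minus the support size of $\theta_0$. Lemma B.4 removes the intercept and the coordinates in that support. Since $X$ is Gaussian, $N(\iota\theta)=\nu|\theta|$ with $\nu=2c\sqrt{2/\pi}$. A grid of radii, as in Lemma B.5, then gives
$$
S=\sqrt\nu\,\kappa^{-1/4}\,\mathbb E\sup_\Theta B_0+o(\sqrt d),
$$
where $\Theta$ is the set of $s'$-sparse unit vectors in the remaining coordinates. We claim that
$$
\mathbb E\sup_\Theta B_0\sim\big(\sqrt2\,s\log(k/s)\big)^{1/2}.
$$

For the upper bound, remove the constant component of $B_0$ on the sphere. The remaining variance is $\xi(1)-\xi(0)=2^{-1/2}$. For fixed $\eta$, the set $\Theta$ has an $\eta$-net of log-cardinality $(1+o(1))s\log(k/s)$. The Gaussian maximal inequality and (G1) give the bound.

For the lower bound, form $s'$ disjoint blocks of coordinates, of equal size $(1+o(1))k/s$. Consider the vectors with one entry $1/\sqrt{s'}$ in each block. Two such vectors that differ in a fraction $x$ of the blocks are at distance $\sqrt{2x}\ge\sqrt2\,x$.

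The quantity $\sqrt2\,x$ is the increment variance of the field $(\sqrt2\,s')^{-1/2}\sum_{j\in\operatorname{supp}\theta}g_j$, where the $g_j$ are independent standard Gaussians. This field is maximized block by block, and its expected maximum is asymptotic to the claimed value. The Sudakov–Fernique inequality proves the claim.

Thus $S^4\sim16c^2(s\log(k/s))^2/(\pi\kappa)$. This verifies Assumption 4, and (4.1) gives the stated margin. ∎

### B.3 Proof for the Result in Section 5

*Proof of Theorem 5.1.* We have $d/m\to0$, so Theorem 4.1 applies to the subsample. Its margin is $t_m^*=(n/m)^{2/3}t^*$. The remaining observations are independent of the subsample and number at least $m$. Hence (4.2) gives
$$
D=(1+o_P(1))\,t_m^*+O_P(m^{-1/2}).
$$
Since $m^{-1/2}/t_m^*\le Cm^{1/6}d^{-2/3}\le Cd^{-1/3}\to0$, we get $\hat t/t^*\to1$ in probability.

With probability tending to one, the margin in Step 3 lies in the range of Theorem 4.1. That theorem is uniform in $t$, so it applies to this random margin:
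$$
\mathrm{CR}(\hat v)-(1-\alpha)=(\eta+o_P(1))\,t^*+\Phi^{-1}(1-\beta)\frac{\sigma_\alpha}{\sqrt n}-\zeta_n.
$$
The first term is nonnegative with probability tending to one. The sum of the other two is nonnegative with probability tending to $1-\beta$. This proves the coverage claim, and (4.3) gives the width. ∎
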